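# How many jurisdictions can eradicate an invasive alien species without cooperating? A sharp threshold under the Allee effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eradicating a mobile invasive species is a public good, and it is expected to fail when many jurisdictions share the task. We determine when it fails in an $N$-region version of the game of Boucekkine, Ruan and Sahlin. Regions are identical and start at the same population $x_0$ above the Allee threshold. Migration is fast and links all regions, prevention is expensive, and even the first unit of eradication effort is costly. For small discount rates $\rho$ and all $N\ge2$, the outcome is decided by the quantity $n(K)N^{-\rho/\gamma}/\rho$. Here $n(K)$ is the damage at carrying capacity and $\gamma$ is the rate at which populations move away from the Allee threshold. If this quantity exceeds an explicit free-riding gain $G(x_0)$ by any fixed margin, there is exactly one eradicating open-loop Nash equilibrium. If it falls short by any fixed margin, there is none. The critical number of jurisdictions is therefore $\exp[(\gamma/\rho)(\log(1/\rho)+O(1))]$. With many regions, the equilibrium leaves the population just below the Allee threshold, which makes every region pivotal and delays extinction by about $(\log N)/\gamma$. The criterion also gives the limiting non-cooperative basin of eradication and the longest admissible regulatory delay.

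**Keywords:** invasive alien species, dynamic games, Allee effect, free riding, open-loop Nash equilibrium

## 1 Introduction

An invasive alien species (IAS) rarely stays within one jurisdiction. Its control is shared among states, municipalities or landowners, each of which pays for its own effort and receives only part of the benefit. If the species has a strong Allee effect, it is enough to push it below a critical density [1]. The question for governance is whether independent jurisdictions will do so, and how the answer depends on their number and on how long they wait.

Boucekkine, Ruan and Sahlin [2] introduced the Allee effect into a two-region game with prevention and eradication. They show that extinction is locally attracting, and their simulations indicate that cooperation enlarges the set of populations that are eradicated. They leave the existence of equilibria open, and they expect additional players to aggravate free riding. The difficulty is that the game is not convex. A solution of the first-order conditions need not be an equilibrium, because one region's deviation can move the whole system into another basin.

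Earlier games of IAS control use different mechanisms. Costello, Quérou and Tomini [3] study private eradication by any number of owners under concave growth. Lampert, Hastings and Sanchirico [4] show that slow treatment can sustain contributions when agents use Markovian strategies. Ecological tipping is central to the shallow lake game [5, 6], which has a single shared stock and a potential that gives damages $1/N$ of their social weight [7]. The idea that a threshold can make each contributor pivotal is familiar from Bagnoli and Lipman [8] and Barrett [9]. In their models, missing the threshold causes a discrete loss. An Allee threshold does not: the discounted cost is continuous, since a narrow miss takes a long time to become visible.

We show that this time determines how many jurisdictions can eradicate. One region's defection moves the mean population by an amount of order $1/N$. Near the Allee threshold the displacement grows like $e^{\gamma t}$, so the invasion returns after a time $(\log N)/\gamma$. The present value of that loss is

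$$S=\frac{n(K)}{\rho}\,N^{-\rho/\gamma}.\tag{1}$$

Our main theorem concerns identical, patient regions with equal initial populations, fast migration and costly controls. It states that an eradicating equilibrium exists when $S$ is above an explicit gain from free riding, and that none exists when $S$ is below it, up to an arbitrarily small margin. The equilibria are exact, and asymmetric profiles are covered by the non-existence statement. The case $N=2$ gives existence in the symmetric model of [2] in this regime. Weighing $1/N$ of the avoided damage against the cost of control would suggest a critical $N$ of order $1/\rho$. The true value grows faster than exponentially in $1/\rho$.

Section 2 presents the model. Section 3 reduces all eradicating equilibria to one orbit, and Section 4 describes its limit. Section 5 gives the main theorem and its consequences for cooperation and delays. Section 6 concludes. Proofs are in the Appendix.

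## 2 Model and institutional settings

### 2.1 Model

There are $N\ge2$ regions. Region $l$ chooses a border permeability $u_l(t)\in[0,1]$ and an eradication effort $v_l(t)\in[0,1]$. Its population obeys

$$\dot x_l=f(x_l)-v_lx_l+\frac mN\sum_{k}(u_lx_k-u_kx_l),\qquad x_l(0)=x_0\in(A,K].\tag{2}$$

For $N=2$ this is the system of [2] with both migration rates equal to $m/2$. We write $X$ for the mean population and $f(x)=xg(x)$.

**Assumption 1.** The function $g\in C^2[0,\infty)$ is positive on $(A,K)$ and negative outside $[A,K]$, where $0<A<K$. Moreover $g'>0$ on $[0,A]$, $g'(K)<0$, $\max g<1$ and $\limsup_{x\to\infty}g(x)<0$.

The condition $\max g<1$ makes eradication feasible. We set

$$\gamma=f'(A)>0,\qquad \theta=\rho/\gamma,\qquad \omega=1-1/N.$$

### 2.2 Institutional settings

Region $l$ bears the cost

$$J_l=\int_0^\infty e^{-\rho t}\,[\,n(x_l)+p(u_l)+q(v_l)\,]\,dt,\qquad 0<\rho\le1.$$

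The central planner minimises $\sum_lJ_l$. An *equilibrium* is a pure open-loop Nash equilibrium: no region can lower its cost by any measurable change of its own controls. A profile is *eradicating* if all populations tend to zero.

**Assumption 2.** For some constants $c,C>0$:

1. $n\in C^2[0,\infty)$, $n(0)=0$, and for $x>0$ we have $n'>0$ and $0\le xn''\le Cn'$.
2. $q\in C^2[0,1)$, $q(0)=0$, $\beta:=q'(0)>0$, $q''\ge cq'$, and $q(v)\to\infty=q(1)$ as $v\to1$.
3. $p$ is convex, $p(1)=0$, and $p(u)\ge\alpha(1-u)$.

The functional forms used in [2] are

$$g=\frac{r(K-x)(x-A)}{K^2},\qquad n=\eta x^2,\qquad p=\alpha\frac{1-u}{u},\qquad q=\frac{\beta v}{1-v}.\tag{3}$$

They satisfy both assumptions when $r(K-A)^2<4K^2$.

**Assumption 3.** Migration is fast and prevention is expensive: $m\ge m_0$ and $\alpha\ge\alpha_0(m)$.

The constants $m_0$ and $\alpha_0(m)$ are supplied by the proofs. They depend on $f,n,q$, but not on $N$, $\rho$ or $x_0$.

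## 3 General mathematical approach

**Optimal controls.** Let $\phi(z)$ be the minimiser of $q(v)-zv$. It vanishes for $z\le\beta$ and equals $(q')^{-1}(z)$ otherwise. Let $Y_t$ be the flow of $\dot Y=f(Y)$, and define

$$W(X)=\int_0^\infty e^{-\rho t}n(Y_t(X))\,dt,\qquad B(X)=\frac{d}{dX}\int_0^\infty e^{-(\rho+m)t}n(Y_t(X))\,dt .$$

Thus $W$ is the cost of inaction, and $B$ is the marginal cost of a local excess that migration will disperse.

**System dynamics.** In a symmetric profile, a region's incentive to eradicate has a common part $a$, acting through the mean population, and a local part $b$. They satisfy

$$\begin{aligned}
\dot X&=(g(X)-v)X,\qquad v=\phi(a+b),\\
\dot a&=(\rho-Xg'(X))\,a-Xn'(X)/N,\\
\dot b&=(\rho+m-Xg'(X))\,b-\omega Xn'(X).
\end{aligned}\tag{4}$$

For small $X$, system (4) has the solution

$$v=0,\qquad a=XW'(X)/N,\qquad b=\omega XB(X).\tag{5}$$

Since $\phi$ is Lipschitz, this solution has a unique backward continuation. We call it the *eradication orbit*.

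**Proposition 1.** *Let Assumptions 1–3 hold. In every eradicating equilibrium, no region uses prevention, all regions have the same population and effort, and these form a tail of the eradication orbit.*

The proof is in Appendix A. Fast migration makes the regions' shadow prices so similar that no difference in effort can sustain itself. The proposition gives only a necessary condition. Whether the orbit is an equilibrium depends on deviations that the first-order conditions do not detect.

## 4 Dynamics of an eradication campaign

To describe many patient regions, put $\rho=0$, $1/N=0$ and $\omega=1$ in (4). Consider the solution through

$$(X,a,b)=(A,\ \beta-b_A,\ b_A),\qquad b_A=\frac{An'(A)}{m-\gamma}.\tag{6}$$

Forward in time it has $X=A$ and $v=0$. Backward in time $X$ rises strictly and reaches $K$ in finite time (Lemma 1 in Appendix B). Starting the clock when $X=x_0$ gives the *limit campaign* $(X^\circ,v^\circ)$. It brings the population exactly to the Allee threshold and then stops.

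A single region that took no part in this campaign would have the population $\xi$ given by

$$\dot\xi=f(\xi)+m(X^\circ-\xi),\qquad \xi(0)=x_0 .$$

Ignoring its effect on the other regions, it would gain

$$G(x_0)=\int_0^\infty\big[\,q(v^\circ)+n(X^\circ)-n(\xi)\,\big]\,dt .\tag{7}$$

**Proposition 2.** *Let Assumptions 1–3 hold. The free-riding gain $G$ is continuous and strictly increasing on $(A,K]$, with $G(A+)=0$. Moreover*

$$\lim_{m\to\infty}G(x_0)=\int_A^{x_0}\ \inf_{v>g(x)}\frac{q(v)}{v-g(x)}\ \frac{dx}{x}.$$

*For the costs in (3), this limit equals $\beta\int_A^{x_0}x^{-1}\big(1-\sqrt{g(x)}\big)^{-2}dx$.*

## 5 Long-term eradication and the number of jurisdictions

### 5.1 The eradication criterion

Recall that $S=n(K)N^{-\rho/\gamma}/\rho$.

**Theorem.** *Let Assumptions 1–3 hold, and fix $x_0\in(A,K]$ and $\varepsilon>0$. There is $\rho_0>0$ such that, for all $\rho\le\rho_0$ and all $N\ge2$:*

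*(a) if $S\ge G(x_0)+\varepsilon$, there is exactly one eradicating equilibrium;*

*(b) if $S\le G(x_0)-\varepsilon$, there is no eradicating equilibrium.*

Hence the largest number of regions that can eradicate in equilibrium satisfies

$$\log N_{\max}=\frac\gamma\rho\left(\log\frac1\rho+\log\frac{n(K)}{G(x_0)}+o(1)\right)\qquad(\rho\to0).$$

The proof is in Appendices C–F. Its main idea is that the marginal cost $W'(X)$ grows like $(A-X)^{\theta-1}$ near the threshold. A region that internalises only $W'/N$ will therefore still act, provided the campaign ends within about $N^{-1/(1-\theta)}$ of $A$. Small deviations are then unprofitable because $W$ is convex just below $A$. A deviation that tips the system gains at most about $G$ and loses at least about $S$. Complete defection attains both amounts.

### 5.2 Cooperation and probation delays

**Proposition 3.** *Let Assumptions 1–3 hold and fix $x_0\in(A,K]$.*

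1. *The planner's minimal cost per region is bounded independently of $N$ and $\rho$. For $\rho$ below a constant independent of $N$ and $x_0$, every optimal plan is eradicating.*
2. *Let $\rho\to0$ and $N\to\infty$ within case (a). The eradicating equilibrium reaches $A/2$ at time $(1+o(1))(\log N)/\gamma$, and costs each region $(1+o(1))\,n(A)(1-N^{-\theta})/\rho$.*
3. *For $N$ above a constant independent of $\rho$, inaction ($u_l\equiv1$, $v_l\equiv0$) is an equilibrium. Its cost is asymptotic to $n(K)/\rho$ as $\rho\to0$.*

When $N$ is large and $\rho\log N$ is small, the three costs have orders $1$, $\log N$ and $1/\rho$. Most of the gain from cooperation can then be obtained by coordinating on the better equilibrium.

The theorem also makes precise the comparison of basins suggested in [2]. Let $\rho\to0$ and $N\to\infty$ with $S\to s\in(0,G(K))$, and put $x_c=G^{-1}(s)$. The planner eradicates from every $x_0\in(A,K]$. An eradicating equilibrium eventually exists if $x_0<x_c$, and eventually fails to exist if $x_0>x_c$.

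Suppose now that an invasion at level $x_0\in(A,x_c)$ is left alone during a probation delay. In the same limit, eradication remains an equilibrium if the delay is shorter than

$$\int_{x_0}^{x_c}\frac{dx}{f(x)},$$

and it ceases to be one if the delay is longer. After that date eradication is still feasible and socially optimal, but no equilibrium achieves it.

## 6 Conclusion and discussion

In the regime studied here, the Allee threshold disciplines jurisdictions that neither observe nor punish one another. It magnifies a single defection until the defector suffers the full invasion. The strength of this discipline depends on $\gamma$ exponentially, so the steepness of the growth curve at the threshold deserves measurement along with its location.

The analysis has several limitations. It assumes identical regions and initial populations, fast all-to-all migration, and prevention too expensive to be used in an eradicating equilibrium. We have not computed $m_0$, $\alpha_0$ or $\rho_0$, and we do not claim that the numerical parameter values of [2] are covered. Markovian and mixed strategies are not treated. Finally, the many-region equilibrium requires precision of order $1/N$ or finer. Noise is known to undermine the pivotality of small players [10], and we expect it to lower the critical number of regions.

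## Appendix

Constants $c,C>0$ may change from line to line and depend only on $f,n,q$, unless a subscript or the text indicates otherwise. Assumption 3 is used whenever $m$ or $\alpha$ must be large.

Since $f(x)\le C-cx$, every admissible path has $X\le C$ and $x_l\le Cm$. Let $K_1>K$ be a sufficiently large constant, and let $L$ bound $|f'|$, $|f''|$, $|g|$ and $|xg'|$ on $[0,K_1]$. Fix $\delta>0$ with $f'\le-c$ on $[0,\delta]$, and fix $\bar v\in(\max g,1)$.

Put $Q(z)=\max_v(zv-q(v))$, so that $Q'=\phi$. Strong convexity of $q$ gives

$$q(v)-zv+Q(z)\ge c\,(v-\phi(z))^2.\tag{8}$$

### A. Proof of Proposition 1

**First-order conditions.** Fix an eradicating equilibrium. The Jacobian of (2) has nonnegative off-diagonal entries and column sums $f'(x_k)-v_k$. Solutions therefore contract exponentially in $\ell^1$ on the invariant set $\{\sum_l x_l\le\delta\}$.

It follows that, with the controls held fixed, region $l$'s continuation cost is differentiable in the current state. Its gradient $(\lambda_l^k)_k$ is nonnegative and solves the adjoint equation. It is at most $C$ from any time after which all $x_k\le\delta$.

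Needle variations give $v_l=\phi(x_l\lambda_l^l)$ almost everywhere. They also show that $u_l$ minimises $p(u)+u\frac mN\sum_kx_k(\lambda_l^l-\lambda_l^k)$. In particular,

$$mX\lambda_l^l<\alpha\quad\Longrightarrow\quad u_l=1.\tag{9}$$

**Comparison of prices.** Suppose that on a half-line all $u_l=1$ and all $x_l\le K_1$. Put

$$\sigma_k=\rho+m+v_k-f'(x_k),\qquad R_kh(t)=\int_t^\infty e^{-\int_t^s\sigma_k}h(s)\,ds,\qquad \bar\lambda_l=\frac1N\sum_k\lambda_l^k .$$

The adjoint equation $-\dot\lambda_l^k=-\sigma_k\lambda_l^k+m\bar\lambda_l+\delta_{kl}n'(x_l)$ gives

$$\lambda_l^k=mR_k\bar\lambda_l+\delta_{kl}D_l,\qquad D_l:=R_l\,n'(x_l),\qquad -C(\bar\lambda_l+1)\le\dot{\bar\lambda}_l\le C\bar\lambda_l .\tag{10}$$

Hence

$$\lambda_l^k\le2\bar\lambda_l+C,\qquad \lambda_l^l(t)\ge c\min_{[t,t+1]}\bar\lambda_l .\tag{11}$$

Averaging (10) gives $\bar\lambda_l=\mathcal R\bar\lambda_l+D_l/N$, where $\mathcal R=\frac mN\sum_kR_k$. We have $\sigma_k\ge m-L$ throughout, and $\sigma_k\ge m+c$ after some time $T$. So $\mathcal R$ is a contraction for the norm $\sup_t|h(t)|e^{-(L+c)(T-t)_+}$. Thus $\bar\lambda_l=N^{-1}\sum_{j\ge0}\mathcal R^jD_l$, and this positive operator is the same for every $l$.

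Let $h>0$ satisfy $\dot h\le Ch$. The probability density proportional to $e^{-\int_t^s\sigma_k}h(s)$ has logarithmic derivative at most $-m/2$. Under it, $s-t$ is stochastically smaller than an exponential variable of rate $m/2$. Therefore $|\sigma_l-\sigma_k|\le\eta_2\le2L+1$ implies $R_lh\le e^{C\eta_2/m}R_kh$.

Apply this to $h=n'(X)$ and to $h=\bar\lambda_k$, and use $0\le xn''\le Cn'$. If $|\log(x_l/x_k)|\le\eta_1$ and $|\sigma_l-\sigma_k|\le\eta_2$ on the half-line for all $l,k$, we can compare first the $D_l$, then the $\bar\lambda_l$, and obtain

$$\lambda_l^l\le e^{C(\eta_1+\eta_2/m)}\lambda_k^k .\tag{12}$$

**No prevention.** We choose a large $M$ depending on $m$, and then $\alpha>mM\sup X$. Suppose that $\max_{l,k}\lambda_l^k$ reaches $M$, and let $t_1$ be the last such time. By (9), $u\equiv1$ after $t_1$. Then $\dot x_l\le C+m(C-x_l)$, so $x_l\le K_1$ after $t_1+1$.

From then on the ratios $r_l=x_l/X$ satisfy $|\dot r_l-m(1-r_l)|\le Cr_l$. Hence, after $t_2=t_1+2$,

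$$\tfrac12\le r_l\le\max\{2,r_l(t_2)\}.$$

The adjoint coefficients are bounded by $C_m$, so $\max\lambda(t_2)\ge M/C_m-1$. By (10) and (11), for any fixed $\tau$, some $\lambda_l^l$ is as large as we wish throughout $I=[t_2,t_2+\tau]$, provided $M$ is large.

There is a constant $\delta_0>0$ such that $X(t)\le\delta_0$ at a time $t\ge t_2$ forces all $x_k\le\delta$ from $t+1$ on. This follows from $\dot X\le X$ and $\dot x_k\le(1-m)x_k+mX$. It would imply $\max\lambda(t)\le C_m$. Consequently $X>\delta_0$ on $I$, and $r_k(t_2)\le K_1/\delta_0$.

Now (12) applies on $[t_2,\infty)$ with bounded $\eta_1$. Every $x_k\lambda_k^k$ is therefore large on $I$, and every $v_k\ge\bar v$ there. Thus $X(t_2+\tau)\le K_1e^{-(\bar v-\max g)\tau}$. Choosing $\tau$ large, and then $M$, contradicts $X>\delta_0$. So all $\lambda_l^k<M$, and $u\equiv1$ by (9). In particular $x_l\le K$.

**Symmetry.** Let $\Delta=\operatorname{ess\,sup}_t\max_{l,k}|v_l-v_k|\le1$ and $Z=\log(\max_lx_l/\min_lx_l)$. Then $Z(0)=0$ and

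$$\dot Z\le LZ+\Delta-m(1-e^{-Z}),$$

so $Z\le C\Delta/m$. Also $|\sigma_l-\sigma_k|\le C\Delta$. By (12), the numbers $\log(x_l\lambda_l^l)$ differ by at most $C\Delta/m$. Since $q''\ge cq'$, the map $y\mapsto\phi(e^y)$ is Lipschitz. Hence $\Delta\le C\Delta/m$, and $\Delta=0$.

Finally, $a=X\bar\lambda_l$ and $b=\omega XD_l$ satisfy (4), with $a+b=X\lambda_l^l$. This sum tends to zero, so eventually $v=0$ and (5) holds. ∎

### B. The orbit, and proof of Proposition 2

Write $\pi=a+b$. Differentiation under the integral gives, on $[0,K_1]$,

$$|B|+|B'|\le C/m,\qquad (\rho+m-f')B-fB'=n'.\tag{13}$$

Let $X_s$ be the smallest $X$ at which (5) gives $\pi=\beta$. This is where effort stops. For $\rho=0$ and $N<\infty$, the orbit is still defined by (5), with $W'=n/|f|$. For $\rho=0$ and $N=\infty$, it means the solution through (6), and $X_s=A$.

**Lemma 1.** *Let $\rho=0$ and $2\le N\le\infty$. The orbit crosses $K$ with $\dot X<0$, and then reaches $X_s\ge c$ in time at most $C$, with $\dot X<0$ while $X>X_s$. After the crossing, $a\le C$ and $b\le C/m$. The function $H=n(X)/N+ag(X)-Q(\pi)$ and the effort satisfy*

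$$-b\le H\le0,\qquad a(v-g)\ge n/N+\beta v/2.\tag{14}$$

*Proof.* Follow the orbit backward as long as $\dot X<0$ and $X\le K$. For $N=\infty$ this interval is nonempty. Indeed $\dot\pi=-\gamma a<0$ at (6), so a short time $s$ earlier $v\ge cs$, while $X-A=O(s^2)$.

The function $\kappa(X)=Xn'/(m-Xg')$ has positive derivative on $(0,K]$. The difference $e=b-\omega\kappa(X)$ is bounded forward in time and satisfies

$$\dot e=(m-Xg')e-\omega\kappa'\dot X,\qquad \dot b=(m-Xg')e.\tag{15}$$

Hence $e\le0$, $\dot b\le0$ and $b\le C/m\le\beta/2$.

Direct calculation gives $\dot H=-v\dot b$, and $H=0$ after effort stops. This proves $-b\le H\le0$. Since $Q(\pi)\le v(\pi-\beta)\le v(a-\beta/2)$, the second part of (14) follows. Also

$$\bar va-q(\bar v)\le Q(\pi)\le n/N+ag+b,$$

so $a\le C$.

For finite $N$ we have $\beta/2\le a=n/(N|g|)$ at $X_s$, so $X_s\ge c$. On $[X_s,A]$ we have $\dot a\le-ca$, so the time spent there is at most $C$.

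On $(A,K)$ we have $Q(\pi)\ge ag>0$, and thus $a\ge\beta/2$. Since $Q(\pi)=vq'(v)-q(v)\le Cv^2$, it follows that $v\ge c\sqrt g$. Then (14) gives $v-g\ge c\sqrt g$. So $\dot X<0$ persists, and $K$ is reached in bounded time because $g^{-1/2}$ is integrable.

For finite $N$, (14) gives $\dot X<0$ at $A$ and $K$ as well. For $N=\infty$, (15) gives $\dot b<0$ during the campaign. Hence $H<0$ at $K$, so $Q(\pi)>0$ and $v>0=g(K)$. ∎

Let $\chi\in C^1(0,K)$ solve $f\chi'=\gamma\chi$ with $\chi(A)=0$ and $\chi'(A)=1$. Explicitly,

$$\chi(x)=(x-A)\exp\int_A^x\Big(\frac{\gamma}{f(y)}-\frac1{y-A}\Big)dy .$$

Then $\chi(Y_t)=e^{\gamma t}\chi$. Using $\partial_XY_t=f(Y_t)/f(X)$, we get for $X<A$

$$W'(X)=\frac{|\chi(X)|^{\theta}}{|f(X)|}\int_0^X|\chi(y)|^{-\theta}n'(y)\,dy.\tag{16}$$

Fix $A_*\in(A/2,A)$ with $f'\ge\gamma/2$ and $xg'\ge3\gamma/4$ on $[A_*,A]$, and assume $\rho\le\gamma/4$. On $[0,A_*]$ we have $W'\le n/|f|\le C$. On $[A_*,A)$, the integral in (16) is increasing and lies between two positive constants, and the prefactor has logarithmic derivative $(\rho-f')/f>0$. Therefore

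$$W\text{ is convex on }[A_*,A),\qquad W'(X)\asymp(A-X)^{\theta-1}\text{ there}.\tag{17}$$

At $X_s$ we have $a\in[\beta/2,\beta]$. So for $N\ge C$,

$$(A-X_s)^{1-\theta}\asymp1/N.\tag{18}$$

To prove the Theorem it suffices, by contradiction, to treat sequences with $\rho\to0$ along which $N$ is constant or tends to infinity. From now on $o(1)$ refers to such a sequence, with $m$ fixed, and statements hold far enough along it.

**Lemma 2.** *After a time translation, the eradication orbit converges locally uniformly to the corresponding orbit of Lemma 1. Exactly one of its tails starts at $x_0$ and stays in $[0,K]$.*

*Proof.* For constant $N$, the data (5) at a fixed small $X$ converge. So does $X_s$, since at $\rho=0$ the value of $\pi$ in (5) is strictly increasing in $X$. For $N\to\infty$, (18) and (13) show that the data at $X_s$ converge to (6). In both cases continuous dependence in (4) gives the convergence.

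The orbit therefore crosses $K$ downward, passes $x_0$ once, and afterwards stays below $x_0$. Any earlier tail contains points with $X>K$. ∎

We call this tail the *candidate* $(X^*,v^*)$, and let $T_0$ be the time at which it reaches $X_s$. By Lemmas 1 and 2, $T_0\le C$, $a\le C$ and $b\le C/m$ during the campaign. By Proposition 1, the candidate is the only possible eradicating equilibrium.

*Proof of Proposition 2.* Let $A\le x_0<x_0'$, with $G(A)=0$. Suppose the campaign from $x_0'$ reaches $x_0$ at time $t'$. Before $t'$ we have

$$\tfrac{d}{dt}|\xi-X^\circ|\le-(m-L)|\xi-X^\circ|+Kv^\circ .$$

After $t'$, the difference between the functions $\xi$ for the two starting points decays at rate at least $m-L$. Since $q(v)\ge\beta v$,

$$G(x_0')-G(x_0)=(1+O(1/m))\int_0^{t'}q(v^\circ)\,dt .$$

This proves the first assertions.

For the limit, (14) gives $q(v^\circ)=a(v^\circ-g)+O(1/m)$. Hence $\int q(v^\circ)\,dt=\int_A^{x_0}a\,dx/x+O(1/m)$. By (8) and (14), $q(v)\ge a(v-g)-C/m$ for every $v$. So at each $x$, $\limsup_m a$ is at most the stated infimum. As $a\le C$, the reverse Fatou lemma gives the upper bound. The lower bound follows from $dt=-dx/(x(v^\circ-g))$. For (3), the infimum is attained at $v=\sqrt g$. ∎

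### C. Unilateral deviations

Let one region use any controls $(u,v)$ of finite cost $J$, while the others use $(1,v^*)$. Let $J^*$ be its cost without deviation. Denote its population by $x$ and the common population of the others by $z$. Since $z\le2X$ and $x\le\max\{K,\sup z\}$, both stay in $[0,K_1]$.

Put $\nu=v-v^*$, $d=x-z$ and $w=X-X^*$. Then $x=X+\omega d$, and

$$\begin{aligned}
\dot X&=f(X)-v^*X+(E-\nu x)/N,\\
\dot d&=f(x)-f(z)-(m+v^*)d-\nu x-m(1-u)z,
\end{aligned}\tag{19}$$

where $E=f(x)+(N-1)f(z)-Nf(X)$ satisfies $|E|\le Cd^2$. Grönwall's lemma gives

$$\sup_{[0,T]}|w|\le\frac{C_T}N\int_0^T(|\nu|+|d|)\,dt .\tag{20}$$

Write $\mathcal L\Phi=\dot\Phi-\rho\Phi$ and $\mu=m^{-1/2}$. By (19),

$$\mathcal L(-\mu d^2/2)\ge\tfrac12\sqrt m\,d^2-C\mu|d||\nu|-C\sqrt m\,(1-u).\tag{21}$$

We bound costs from below by adding $\mathcal L\Phi$ to the running cost, which is the classical verification method (see [11]).

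**Lemma 3.** *There is a constant $P>0$ with the following property. Suppose $v^*=0$ after time $T$. Let $\Psi$ be Lipschitz on an interval containing $X(t)$ for $t\ge T$, and suppose that almost everywhere*

$$0\le\Psi'\le PN,\qquad \rho\Psi\le n+f\Psi'.$$

*Then the deviator's continuation cost at $T$ is at least the value at $T$ of $\Phi=\Psi(X)+\omega B(X)d-\mu d^2/2$.*

*Proof.* At an exceptional point, define $\Psi'$ as a limit of its values at regular points. The hypotheses then hold everywhere. The chain rule holds almost everywhere, because $\dot X=0$ almost everywhere on the preimage of a null set.

Convexity of $n$, together with (19) and (13), gives

$$\begin{aligned}
n(x)&\ge n(X)+\omega n'(X)d,\\
\mathcal L\Psi&\ge-n(X)-CP(d^2+v),\\
\mathcal L(\omega Bd)&\ge-\omega n'(X)d-\tfrac Cm(d^2+v)-C(1-u).
\end{aligned}$$

Add these to (21), and use $q\ge\beta v$ and $p\ge\alpha(1-u)$. For small $P$ we obtain $n(x)+p+q+\mathcal L\Phi\ge0$. Since $\Phi$ is bounded, integration against $e^{-\rho t}$ proves the claim. ∎

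### D. Proof of part (b)

Here necessarily $N\to\infty$. Take the deviation $u\equiv1$, $v\equiv0$, under which $x,z\le K$. Fix $\tau>0$ and put $T_1=T_0+\tau$.

On $[0,T_1]$, Lemma 2 and (20) give $z\to X^\circ$, and hence $x\to\xi$. This interval contributes $-G(x_0)+O(e^{-\tau})+o(1)$ to $J-J^*$.

After $T_0$ nobody acts, so $|d|\le Ce^{-(t-T_0)}$. While $X$ is near $A$,

$$\tfrac d{dt}\chi(X)=\gamma\chi(X)+O(d^2/N).$$

By (18) and (20), $|X(T_0)-A|\le C/N$. Therefore $|X-A|+|X^*-A|\le Ce^{\gamma t}/N$ from $T_0$ until $T=\gamma^{-1}\log(cN)$, for a small constant $c$. The interval $[T_1,T]$ thus contributes at most $Ce^{-\tau}+Ce^{-\rho T}$, and $e^{-\rho T}=O(\rho S)=o(1)$.

The interval $[T,\infty)$ contributes at most $n(K)e^{-\rho T}/\rho=(1+o(1))S$. In total,

$$J-J^*\le S-G(x_0)+Ce^{-\tau}+o(1),$$

which is negative for large $\tau$. The candidate is not an equilibrium. ∎

### E. Proof of part (a) for many regions

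We treat $N\to\infty$, and constant $N\ge N_1$, where $N_1$ will not depend on $m$.

Fix $0<A'<A_*$, $K'\in(A,K)$ and $\tau>0$. Put $T_1=T_0+\tau$ and $X_1=X^*(T_1)$. By (18) and (20), both $X_1$ and $X(T_1)$ lie within $C_\tau/N$ of $A$, and hence in $(A_*,K')$ for large $N$. On $[T_0,T_1]$ we have $\dot a\le-\gamma a/2$. So $W'(X_1)=Na(T_1)/X_1\le PN$ once $\tau$ is at least a constant $\tau_0$.

For constant $N$ we take $\tau=\tau_0$, $K'=(A+K)/2$ and $A'=A/2$. All lower bounds on $N$ required below are then constants, and they define $N_1$.

**After $T_1$.** Let $\ell$ be the tangent to $W$ at $X_1$. By (17), $\ell(A)\le n(A)/\rho$. On $[A,K']$ define

$$\Psi_+(X)=\frac1\rho\Big[n(A)+\big(n(K')-n(A)\big)\Big(\frac{\chi(X)}{\chi(K')}\Big)^{\theta}\Big].$$

It satisfies $f\Psi_+'=\rho\Psi_+-n(A)$. Let $\Psi$ equal $W$ on $[0,X_1]$, $\ell$ on $[X_1,A]$, and $\min\{\ell,\Psi_+\}$ on $[A,K']$, and extend it as a constant beyond $K'$. We check the hypotheses of Lemma 3. For small $\rho$ we have $\rho(X-A)\le f(X)$ on $[A,K']$.

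- On $[0,X_1]$, $\rho W=n+fW'$ and $W'\le\max\{C,W'(X_1)\}\le PN$.
- On $[X_1,A]$, the function $n+f\ell'-\rho\ell$ vanishes at $X_1$ and has derivative $n'+(f'-\rho)\ell'>0$.
- On $(A,K']$, $\rho\ell\le n(A)+\rho(X-A)\ell'\le n(A)+f\ell'$. So both $\ell$ and $\Psi_+$ satisfy the differential inequality. Where $\Psi_+\le\ell$, the same bound gives $\Psi_+'\le\ell'$.
- Beyond $K'$, $\rho\Psi\le n(K')\le n$.

Lemma 3 therefore applies at $T_1$. The candidate's continuation cost is $W(X_1)$. By (17), one of the following two cases occurs.

**Case 1: $\Psi(X(T_1))\ge\ell(X(T_1))$.** Put $\Lambda=Na/X^*$ and $D=b/(\omega X^*)$. Equations (4) and (19) give

$$\begin{aligned}
\mathcal L(\Lambda w+\omega Dd)={}&-n'(X^*)(x-X^*)-\pi\nu x/X^*+\Lambda E/N\\
&+\Lambda\,[f(X)-f(X^*)-f'(X^*)w]\\
&+\omega D\,[f(x)-f(z)-f'(X^*)d-m(1-u)z].
\end{aligned}$$

On $[0,T_1]$ we have $X^*\ge A_*$, $\Lambda\le CN$ and $D\le C/m$. By (8), $q(v)-q(v^*)-\pi\nu\ge c\nu^2$. Let $\Phi_1=\Lambda w+\omega Dd-\mu d^2/2$. Convexity of $n$, (21) and Young's inequality yield

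$$n(x)-n(X^*)+q(v)-q(v^*)+p(u)+\mathcal L\Phi_1\ge c(\nu^2+d^2+1-u)-CNw^2 .$$

Let $\mathcal D=\int_0^{T_1}(\nu^2+d^2+1-u)\,dt$. By (20) and (19),

$$|w|\le C_\tau\sqrt{\mathcal D}/N,\qquad |d(T_1)|\le C_\tau m\sqrt{\mathcal D}.$$

We have $\Phi_1(0)=0$, $\Lambda(T_1)=W'(X_1)$ and $D(T_1)=B(X_1)$. Integrating over $[0,T_1]$ and adding Lemma 3 gives

$$J-J^*\ge\Big(c-\frac{C_\tau}N\Big)\mathcal D+e^{-\rho T_1}\Big[\Psi(X)-\ell(X)+\omega\big(B(X)-B(X_1)\big)d\Big]_{t=T_1}.$$

By (13), the term involving $B$ is at least $-C_\tau\mathcal D/N$. Hence $J\ge J^*$ for $N\ge C_\tau$.

**Case 2: $X(T_1)>A$ and $\Psi=\Psi_+<\ell$ at $X(T_1)$.** At this point $\rho\Psi_+-n(A)\le\rho PN(X-A)$, so $\chi(X)^{1-\theta}\ge c_{K'}/N$. By (18), also $|\chi(X_1)|^{1-\theta}\ge c/N$.

The uncontrolled path from $X_1$ is below $A'$ after time $\gamma^{-1}\log(\chi(A')/\chi(X_1))$. Thus

$$\rho W(X_1)\le n(A)-\big(n(A)-n(A')\big)\big(\chi(X_1)/\chi(A')\big)^\theta .$$

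Since $S\ge G(x_0)$, we have $\theta^2\log N\to0$, and so $N^{-\theta/(1-\theta)}=(1-o(1))N^{-\theta}$. Consequently

$$\Gamma:=\Psi(X(T_1))-W(X_1)\ge(1-o(1))\,\frac{n(K')-n(A')}{n(K)}\,S.\tag{22}$$

Lemma 3 gives

$$\begin{aligned}
J-J^*\ge{}&\int_0^{T_1}e^{-\rho t}\big[n(x)-n(X^*)-q(v^*)+\beta v+\alpha(1-u)\big]dt\\
&+e^{-\rho T_1}\big[\Gamma-C\mu|d(T_1)|\big].
\end{aligned}\tag{23}$$

If $N$ is constant, then $\Gamma\to\infty$ while the other terms are bounded below, so $J>J^*$.

If $N\to\infty$, then $z\to X^\circ$ on $[0,T_1]$, uniformly over deviations. The difference $e=x-\xi$ satisfies $e(0)=0$ and

$$\tfrac d{dt}|e|\le-(m-L)|e|+C\big(v+m(1-u)\big)+o(1).$$

Hence

$$|e(T_1)|+(m-L)\int_0^{T_1}|e|\,dt\le C\int_0^{T_1}\big(v+m(1-u)\big)dt+o(1).$$

Moreover $n(x)\ge n(\xi)-C|e|$ and $|d(T_1)|\le|e(T_1)|+Ce^{-\tau}+o(1)$. The losses involving $e$ in (23) are therefore absorbed by $\beta v+\alpha(1-u)$. This leaves

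$$J-J^*\ge-G(x_0)-Ce^{-\tau}+(1-o(1))\Gamma-o(1).$$

By (22) and $S\ge G(x_0)+\varepsilon$, this is positive if $\tau$ is large, $K'$ is close to $K$ and $A'$ is close to $0$. These choices do not depend on the deviation. ∎

### F. Proof of part (a) for few regions

Let $N<N_1$ be constant. Constants may now depend on $N_1$, which is harmless because $N_1$ does not depend on $m$.

By (14) and Lemma 2, $\dot X\le-c$ on the part of the orbit with $X\in[X_s,K]$. We can therefore regard $a,b,\pi,v$ and $b/(\omega X)$ as functions $\hat a,\hat b,\hat\pi,\hat v,\hat D$ of $X\in(0,K]$.

Equation (15), with $m+\rho$ in place of $m$, gives $|\dot b|\le C/m$. Together with (13), this shows that $|\hat D|+|\hat D'|+|\hat b'|\le C/m$. Also $\hat a\le CX$, and $\hat v$ is $C$-Lipschitz and vanishes below $X_s$. On $[X_s,A]$ we have $\dot\pi\le-c$. On $[A,K]$ we have $Q(\pi)\ge n(A)/N-o(1)$. Hence

$$\hat v(X)\ge c\,(X-X_s)\quad\text{on }[X_s,K].\tag{24}$$

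Let $\Psi(X)=\int_0^XN\hat a(y)\,dy/y$, and extend $\Psi$ and $\hat D$ as constants beyond $K$. Put

$$\Phi=\Psi(X)+\omega\hat D(X)d-\mu d^2/2,\qquad \mathcal I=n(x)+p(u)+q(v)+\mathcal L\Phi .$$

Then $J-J^*=\int_0^\infty e^{-\rho t}(\mathcal I-\mathcal I^*)\,dt$, where $\mathcal I^*$ is the value of $\mathcal I$ along the candidate.

**Times with $X\le K$.** Define

$$k(t,X)=n-\rho\Psi+N\hat a\,(g-v^*(t))+\hat\pi\,v^*(t)-Q(\hat\pi),$$

so that $\mathcal I^*=k(t,X^*)$. The equation for $b$ reads $(f-\hat vX)\hat D'=(\rho+m+\hat v-f')\hat D-n'$. Combining it with (19), (21), (8) and convexity of $n$ gives

$$\mathcal I\ge k(t,X)+c(v-\hat v)^2+\big(\tfrac12\sqrt m-C\big)d^2-C|d|\big(|\nu|+|\hat v-v^*|\big).$$

The equation for $a$ gives $\partial_Xk=(\hat v-v^*)\big((N-1)\hat\pi'-N\hat b'\big)$. Integrating from $X^*$ to $X$,

$$k(t,X)-k(t,X^*)=(N-1)\big[q(v^*)-\hat\pi v^*+Q(\hat\pi)\big]-N\int_{X^*}^X(\hat v-v^*)\hat b'\,dy .$$

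By (8), the bracket is at least $c(\hat v-v^*)^2$. For $t\le T_0$, the last integral is at most $Cw^2/m$ in absolute value. For $t>T_0$ we have $v^*=0$ and $X^*\le X_s$, so (24) bounds it by $C\hat v(X)^2/m$. Since $\nu^2\le2(v-\hat v)^2+2(\hat v-v^*)^2$, we conclude that

$$\mathcal I-\mathcal I^*\ge c(\nu^2+d^2)-\frac Cm\,w^2\,\mathbf 1_{\{t\le T_0\}}.\tag{25}$$

**Times with $X>K$.** Here (19) and (21) give $\mathcal I\ge n(K)+d^2-C\mu-C\rho$. For $t\le T_0$, (14) and Lemma 2 give $\mathcal I^*\le N(H+b)\le C/m+o(1)$. For $t>T_0$, $\mathcal I^*=0$. Since $|\nu|\le1$, (25) holds at these times too.

Integrating (25) and using (20) on $[0,T_0]$ yields $J\ge J^*$. This completes the proof of the Theorem. ∎

### G. Proof of Proposition 3

**Part 1.** Let $V$ be the planner's minimal cost per region, as a function of the state. Let $\bar n=\frac1N\sum_ln(x_l)$. We have $n\le xn'\le Cn$, and Chebyshev's sum inequality gives $X\sum_l n'(x_l)\le\sum_l x_ln'(x_l)$. Hence $\dot{\bar n}\le C_m\bar n$ under any controls. Under inaction with all $x_l\le\delta$ we get $\dot{\bar n}\le-c\bar n$, so $V\le C\bar n$ at such states.

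Consider the plan that uses $u=1$ and $v=\bar v$ until $\max_lx_l\le\delta$, and then stops. It shows that $V\le C$ at the initial state, and $V\le C_m$ at every reachable state.

Let $r$ be the undiscounted cost per region of an optimal plan on $[t,t+1]$. Then $n(X)\le\bar n\le C_mr$ on $[t+\frac12,t+1]$. The mean permeability $U$ satisfies $\int_t^{t+1}(1-U)\le r/\alpha$. If $r$ is below a constant depending on $m$, the inequality $\dot x_l\le(1-mU)x_l+mX$ gives $x_l(t+1)\le\delta$ for all $l$. So $V(x(t+1))\le C_mr$, whether or not $r$ is small. Therefore

$$V(x(t))\ge e^{-\rho}\big[r+V(x(t+1))\big]\ge e^{-\rho}(1+1/C_m)\,V(x(t+1)).$$

For small $\rho$, $V$ decays geometrically. So do $r$ and $\bar n$, and the plan is eradicating.

**Part 2.** The candidate reaches $A/2$ at time $T^*=T_0+\gamma^{-1}\log(\chi(A/2)/\chi(X_s))$. By (18), $T^*=(1+o(1))(\log N)/\gamma$. The population approaches $A$ exponentially backward from $T^*$, and approaches $0$ exponentially forward from $T^*$. The campaign costs $O(1)$. Thus $J^*=n(A)(1-e^{-\rho T^*})/\rho+O(1)$, and the first term tends to infinity.

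**Part 3.** Let $A_1=(A+x_0)/2$. Since $f'(K)<0$, $W'$ is nonnegative and bounded on $[A_1,K_1]$, uniformly in $\rho$. Against inactive opponents, (19) gives $\dot X\ge f(X)-C/N$, so $X\ge A_1$ for large $N$. Lemma 3 with $T=0$ and $\Psi=W$ gives $J\ge W(x_0)$, which is the cost of inaction. Finally $\rho W(x_0)\to n(K)$, because $Y_t(x_0)\to K$. ∎
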